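\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\mt}{\mathsf T}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}

\title{How Often Can an Unattackable Arm Be Forced in a Linear Bandit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xu and Wang showed that some targets in a linear stochastic bandit are unattackable: no reward poisoning of sublinear cost makes LinUCB pull them in almost every round. We determine how much of this protection is left for mean-based learners, a class that contains the standard adversarial algorithm Exp2. When the arms surround the origin, a distribution of pulls over the extreme arms can be forced on all these learners at sublinear cost if and only if its average true reward is nonnegative. An extreme arm of mean $\tilde\mu<0$ is unattackable, yet the share of rounds in which it can be forced is exactly $\mu^*/(\mu^*-\tilde\mu)$, where $\mu^*$ is the best mean. This share tends to one in random high-dimensional environments. An adversary who knows neither the learner nor the true parameter can approach it. We then show that the loss is avoidable. With $k$ arms in dimension $d$, a new learner has adversarial regret $O(\sqrt{dT\log(kT)})$, and it pulls an unattackable target only $o(T)$ times under every attack of sublinear cost.
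\end{abstract}

\section{Introduction}

A bandit learner acts on the rewards it is shown, so an adversary who edits those rewards can steer it. When the arms are unrelated, the adversary makes every other arm look worse than its target. It pays only on the rare rounds in which those arms are pulled \cite{jun,liushroff,mazhou}.

Wang, Xu and Wang \cite{wxw} discovered that a linear model can block this strategy. The adversary cannot afford to change the mean of an arm that is pulled in almost every round. It can only move the apparent parameter within the null space of the target, and this may not suffice to make the target look best. They characterize the attackable targets by a convex program. They call the remaining environments intrinsically robust, because an ordinary learner, LinUCB, already resists in them.

This negative result concerns one learner, and it excludes only attacks that obtain $T-o(T)$ target pulls. How far can it be improved? One would hope that an unattackable target receives $o(T)$ pulls from any good learner that pools its observations by least squares. We show that this is false, and we compute how many pulls the adversary can get. Our victims are the mean-based learners, which roughly follow the arm with the largest cumulative reward. They include Exp2 \cite{dani,bck}, which uses least squares and has $O(\sqrt T)$ regret even when the parameter changes adversarially.

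The attack is a chain of null space attacks. At each moment it leaves the rewards of the current leader untouched, so it is almost free. It first lets the learner accumulate reward on a good arm. It then rotates the cumulative parameter until the target appears to have earned that reward. The learner stays with the target until this credit is used up.

Our contributions are the following.
\begin{itemize}
\item For arms that surround the origin, we characterize the distributions of pulls that can be forced on all mean-based learners (Theorem~\ref{thm:main}). The answer is also exact for Exp2 itself. In random high-dimensional environments, about half of the targets are unattackable, yet a typical such target can be forced in $99\%$ of the rounds (Corollary~\ref{cor:random}).
\item We give one attack that works against every mean-based learner without knowing the true parameter (Theorem~\ref{thm:blind}). For these learners and arm sets, this supplies the algorithm-oblivious attack asked for in \cite{wxw}.
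\item For every arm set, we construct a learner that has near-optimal adversarial regret and keeps unattackable arms at $o(T)$ pulls (Theorem~\ref{thm:defence}). Any best-of-both-worlds algorithm can be given the same protection (Corollary~\ref{cor:wrap}).
\end{itemize}

\section{Preliminaries}

\paragraph{Linear bandits.}
Let $B$ be the Euclidean unit ball of $\mathbb R^d$ and $\Pi$ the projection onto it. The arm set $\cA\subset B$ has $k\ge2$ elements and spans $\mathbb R^d$. The vertices of $\conv(\cA)$ form the set $\cV$. Write
\[
h(\theta)=\max_{x\in\cA}x^\mt\theta,\qquad \gap_\theta(x)=h(\theta)-x^\mt\theta .
\]
The horizon $T$ is known. In round $t$ the learner pulls $x_t\in\cA$, which yields $r_t=x_t^\mt\theta^*+\eta_t$ for an unknown $\theta^*\in B$. Given the past and the learner's choices in round $t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. We put $\mu(x)=x^\mt\theta^*$ and $\mu^*=h(\theta^*)$, and $N_T(x)$ counts the pulls of $x$.

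In a \emph{linear reward process of radius $L$}, the learner instead observes $x_t^\mt\theta_t+\eta_t$, where $\|\theta_t\|\le L$ and $\theta_t$ may depend on everything before round $t$. Its regret is $\max_{u\in\cA}\E\sum_t(u-x_t)^\mt\theta_t$. We write $\Theta_t=\sum_{s\le t}\theta_s$. Until Section~\ref{sec:defence}, asymptotic notation refers to $T\to\infty$ with all else fixed, unless stated otherwise.

\paragraph{Exp2.}
Fix a distribution $\pi$ on $\cA$ whose support spans $\mathbb R^d$, and rates $\alpha,\gamma=\Theta(T^{-1/2})$ with $\gamma\le1/2$. Exp2 draws $x_t$ from $p_t=(1-\gamma)q_t+\gamma\pi$, where $q_t(x)\propto\exp(\alpha x^\mt\hat\Theta_{t-1})$. After observing $\tilde r_t$ it computes
\[
\Sigma_t=\E_{x\sim p_t}[xx^\mt],\qquad \hat\theta_t=\Sigma_t^{-1}x_t\tilde r_t,\qquad \hat\Theta_t=\sum_{s\le t}\hat\theta_s .
\]

\paragraph{Mean-based learners.}
We use an averaged form of the notion of Braverman et al.\ \cite{bmsw}. A learner is \emph{mean-based} if, for each $L$ and uniformly over processes of radius $L$,
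\[
\E\sum_{t=1}^T\gap_{\Theta_{t-1}}(x_t)=o(T^2).
\]
Let $Z_\xi$ count the rounds with $\gap_{\Theta_{t-1}}(x_t)\ge\xi T$. For a mean-based learner,
\begin{equation}\label{eq:Z}
\E Z_\xi=o(T)\qquad\text{for every fixed }\xi>0.
\end{equation}
In particular, it has sublinear regret in every stochastic environment.

\begin{lemma}\label{lem:ftrl}
Suppose a learner forms conditionally unbiased estimates $\hat\theta_t$ of $\theta_t$ with $\sum_t\E\|\hat\theta_t\|^2=o(T^2)$, uniformly for each radius. Suppose that, apart from an exploration probability $\gamma=o(1)$, it draws $x_t$ from a distribution $q_t$ maximizing $\E_{x\sim q}[x^\mt\hat\Theta_{t-1}]-R_t(q)$, where $0\le R_t\le D=o(T)$. Then it is mean-based. In particular, Exp2 is mean-based.
\end{lemma}
\begin{proof}
Comparing $q_t$ with the point mass on a best arm for $\Theta_{t-1}$ gives
$\E_{x\sim q_t}\gap_{\Theta_{t-1}}(x)\le D+2\|\hat\Theta_{t-1}-\Theta_{t-1}\|$.
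The norm has expectation at most $(\sum_s\E\|\hat\theta_s\|^2)^{1/2}=o(T)$, and exploration adds at most $2LT\gamma$. For Exp2, $R_t$ is a shifted negative entropy with $D=(\log k)/\alpha$. Also $\E\|\hat\theta_t\|^2\le(L^2+1)\E\operatorname{tr}\Sigma_t^{-1}=O(\sqrt T)$.
\end{proof}

\paragraph{Threat model.}
As in \cite{wxw}, the adversary sees $x_t$ and $r_t$ and reports $\tilde r_t=r_t+\Delta r_t$, at total cost $C(T)=\sum_t|\Delta r_t|$. An attack specifies one strategy for each horizon. It is \emph{efficient} if $\E C(T)=o(T)$. It is \emph{bounded} if $|\Delta r_t|$ never exceeds a constant independent of $T$.

The attackability index of a target $\tilde x$ with mean $\tilde\mu=\mu(\tilde x)$ is
\[
\epsilon^*=\max\Big\{\tilde\mu-\max_{x\ne\tilde x}x^\mt\theta:\ \theta\in B,\ \tilde x^\mt\theta=\tilde\mu\Big\}.
\]
Theorem 1 of \cite{wxw} states that every no-regret learner can be made to pull $\tilde x$ in $T-o(T)$ rounds at cost $o(T)$ if and only if $\epsilon^*>0$. Our proofs do not use that theorem. We reserve the word \emph{unattackable} for the strict case $\epsilon^*<0$. If $0\in\conv(\cA)$, then $h\ge0$ everywhere, so a target of negative mean has $\epsilon^*\le\tilde\mu<0$.

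\section{The Share of Pulls That an Unattackable Arm Can Receive}

\begin{definition}[Forcible distribution]
A distribution $q$ on $\cA$ is \emph{forcible} on a learner if, for every $\zeta>0$, some bounded efficient attack achieves $\limsup_{T\to\infty}\E\|N_T/T-q\|_1\le\zeta$.
\end{definition}

The goal in \cite{wxw} corresponds to a point mass. The next example shows what other distributions add.

\begin{example}[Linear regret with no attackable suboptimal arm]\label{ex}
Take three unit vectors in the plane at mutual angles of $120^\circ$. A triple $m$ of means comes from a parameter $\theta$ exactly when it sums to zero, and then $\|\theta\|^2=\frac23\|m\|^2$. Let the true means be $(0.2,-0.1,-0.1)$. Arms $2$ and $3$ are both unattackable. The adversary shifts the means as follows, using only parameters in $B$.
\begin{center}\upshape
\begin{tabular}{cccc}
\toprule
Duration & Displayed means & Cumulative means at the end & Leader\\
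\midrule
$T/6$ & $(\mathbf{0.2},\,-0.1,\,-0.1)$ & $(2,-1,-1)\,T/60$ & arm 1\\
$T/6$ & $(\mathbf{0.2},\,0.5,\,-0.7)$ & $(4,4,-8)\,T/60$ & arm 1\\
$T/3$ & $(-0.25,\,\mathbf{-0.1},\,0.35)$ & $(-1,2,-1)\,T/60$ & arm 2\\
$T/3$ & $(0.05,\,\mathbf{-0.1},\,0.05)$ & $(0,0,0)$ & arm 2\\
\bottomrule
\end{tabular}
\end{center}
The leader's displayed mean, in bold, is always its true mean. By Lemma~\ref{lem:plan} below, the attack costs $o(T)$, and every mean-based learner pulls arm $2$ in $2T/3-o(T)$ rounds.
\end{example}

The fraction $2/3$ cannot be increased, by the following theorem.

\begin{theorem}[Characterization of forcible distributions]\label{thm:main}
Let $d\ge2$, let the origin be interior to $\conv(\cA)$, and let $\theta^*\ne0$. A distribution $q$ is forcible on every mean-based learner if and only if it is supported on $\cV$ and
\begin{equation}\label{eq:cond}
\sum_x q(x)\mu(x)\ge0 .
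\end{equation}
A distribution that violates \eqref{eq:cond} is not forcible on Exp2. The characterization for the whole class is unchanged if unbounded attacks are admitted.
\end{theorem}

To maximize $q(\tilde x)$ under \eqref{eq:cond}, one puts all remaining mass on a best vertex. This gives the exact share.

\begin{corollary}\label{cor:share}
In the setting of Theorem~\ref{thm:main}, let $\tilde x\in\cV$ have mean $\tilde\mu<0$. Both for the class of mean-based learners and for Exp2 alone, the largest forcible share of this unattackable target is
\[
\rho^*=\frac{\mu^*}{\mu^*-\tilde\mu}.
\]
If $\cA=-\cA$, then $\rho^*\ge1/2$, even for the worst vertex.
\end{corollary}

So the linear model does give Exp2 some protection, since $\rho^*<1$. Among the vertices, however, all it guarantees is that the average reward is not negative. A learner could guarantee this without any feedback, by sampling from a mixture of arms whose mean vector is zero.

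We describe our attacks by the following certificate.

\begin{definition}[Attack plan]
A \emph{plan} is a list of stages $(\tau_j,y_j,\tilde\theta_j)$, $j=1,\dots,m$, with arms $y_j\in\cA$ and durations $\tau_j>0$ summing to one. Put $s_j=\tau_1+\dots+\tau_j$. Its \emph{path} is the continuous map $P:[0,1]\to\mathbb R^d$ with $P(0)=0$ and slope $\tilde\theta_j$ on $[s_{j-1},s_j]$. The plan is \emph{valid} if, for each $j$,
\begin{enumerate}
\item[(P1)] $y_j^\mt\tilde\theta_j=y_j^\mt\theta^*$;
\item[(P2)] $y_j$ is the unique best arm for $P(s)$ whenever $s_{j-1}<s<s_j$.
\end{enumerate}
Round $t$ belongs to stage $j$ if $(t-1)/T\in[s_{j-1},s_j)$. Its \emph{scheduled arm} is then $y_j$.
\end{definition}

A valid plan with one stage and $\tilde\theta_1\in B$ is a witness that $y_1$ has positive index. Algorithm~\ref{alg:chain} then displays the same means as the oracle attack of \cite{wxw}. With several stages, $y_j$ need not be best for $\tilde\theta_j$.

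\begin{algorithm}[ht]
\caption{Chained Null Space Attack}\label{alg:chain}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $T$, $\theta^*$, a plan
\FOR{$t=1$ to $T$}
\STATE With $j$ the stage of round $t$, report $\tilde r_t=r_t+x_t^\mt(\tilde\theta_j-\theta^*)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:plan}
Run Algorithm~\ref{alg:chain} with a valid plan against a mean-based learner. The expected cost and the expected number of unscheduled pulls are $o(T)$. For Exp2 both are $O(T^{3/4})$.
\end{lemma}
\begin{proof}
The perturbations are bounded and vanish on scheduled pulls by (P1). It is therefore enough to count unscheduled pulls.

On $[s_{j-1},s_j]$ the lead $\min_{x\ne y_j}(y_j-x)^\mt P(s)$ is concave, nonnegative, and positive at the midpoint. Hence it is at least $c\min_i|s-s_i|$ for a constant $c>0$. This implies the following fact for any vectors $U_0,\dots,U_{T-1}$ and any $b\ge1$.
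\begin{quote}
$(\star)$ If $\|U_t-TP(t/T)\|\le b$ for all $t$, then in all but $O(b)$ rounds $t$ every unscheduled arm $x$ has $\gap_{U_{t-1}}(x)\ge b$.
\end{quote}
Indeed, the gap is at least $3b-2b$ whenever $|t-1-Ts_i|\ge3b/c$ for all $i$.

The learner faces a linear reward process with $\theta_t=\tilde\theta_j$ in stage $j$, so $\|\Theta_t-TP(t/T)\|=O(1)$. Apply $(\star)$ with $U_t=\Theta_t$ and $b=\xi T$. For large $T$ there are at most $O(\xi T)+Z_\xi$ unscheduled pulls. Now use \eqref{eq:Z} and let $\xi\to0$.

For Exp2, apply $(\star)$ with $U_t=\hat\Theta_t$ and $b=\max_t\|\hat\Theta_t-TP(t/T)\|+(\log T)/\alpha$. Doob's inequality and the second moment bound in Lemma~\ref{lem:ftrl} give $\E b=O(T^{3/4})$. In each round, Exp2 pulls an arm of estimated gap at least $(\log T)/\alpha$ with probability at most $\gamma+k/T$. These pulls contribute $O(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
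\textbf{Proof of sufficiency.} We have $h(\theta)>0$ for all $\theta\ne0$, and in particular $\mu^*>0$. After moving an arbitrarily small part of $q$ to a best vertex, we may assume $\bar\mu:=\sum_xq(x)\mu(x)>0$. Fix any $\zeta>0$ with $2\zeta\|\theta^*\|<\bar\mu$.

We first build routes between vertices. For each $z\in\cV$, choose $w(z)$ with $h(w(z))=1$ for which $z$ is the unique best arm. The parameters making $z$ uniquely best form a nonempty open cone, and $d\ge2$. So we may also require that no two arms tie at any $w(z)$, and that no two of these points have opposite directions.

The segment from $w(z)$ to $w(z')$ then misses the origin, and it has finitely many points at which two arms tie. Cut it at these points and rescale each cut point so that $h=1$. On each open piece the best arm $y$ is unique and constant. We obtain a \emph{route} from $z$ to $z'$, namely a sequence of \emph{legs} $(w,y,w')$, each starting where the previous one ends, such that
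\begin{equation}\label{eq:leg}
y^\mt w=y^\mt w'=1,\quad\text{and $y$ is uniquely best for $aw+bw'$ whenever $a,b>0$.}
\end{equation}
The route from $z$ to itself is the single leg $(w(z),z,w(z))$.

Next, list the support of $q$ as $z_1,\dots,z_n$ in order of nonincreasing mean, and put $z_{n+1}=z_n$. The plan has $n$ blocks. Block $i$ begins with the holding leg $(w(z_i),z_i,w(z_i))$, of duration $(1-\zeta)q(z_i)$. It continues with the route from $z_i$ to $z_{i+1}$, whose legs share the duration $\zeta q(z_i)$ equally. Number all legs consecutively as $(w_{j-1},y_j,w_j)$, with durations $\tau_j$, and set
\begin{equation}\label{eq:plan}
H_j=\sum_{l\le j}\tau_l\,y_l^\mt\theta^*,\qquad
\tilde\theta_j=\frac{H_jw_j-H_{j-1}w_{j-1}}{\tau_j}.
\end{equation}
By \eqref{eq:leg}, $y_j^\mt\tilde\theta_j=(H_j-H_{j-1})/\tau_j=y_j^\mt\theta^*$. This is (P1).

For (P2), let leg $j$ lie in block $i$ and put $Q=q(z_1)+\dots+q(z_i)$. Since the means are sorted, the first $i$ holding legs contribute at least $(1-\zeta)Q\bar\mu$ to $H_j$. The other legs contribute at least $-\zeta Q\|\theta^*\|$. As $\bar\mu\le\|\theta^*\|$,
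\[
H_j\ge Q(\bar\mu-2\zeta\|\theta^*\|)>0\qquad(j\ge1).
\]
Now $P(s_j)=H_jw_j$. Inside stage $j$, therefore, $P(s)$ is a combination of $w_{j-1}$ and $w_j$ with positive coefficients. For $j=1$ this uses $w_0=w_1$. So (P2) follows from \eqref{eq:leg}.

The plan is valid, and its arm frequencies are within $2\zeta$ of $q$ in $\ell_1$. Lemma~\ref{lem:plan} completes this direction.

\medskip\noindent\textbf{Proof of necessity.} Exp2 run on $\cV$ is mean-based and never pulls another arm, so $q$ must be supported on $\cV$. Appendix~\ref{app:nec} proves that under any bounded attack, Exp2 satisfies
\begin{equation}\label{eq:floor}
\E\sum_{t=1}^T\mu(x_t)\ge-O\Big(\sqrt T+\sqrt{T\,\E C(T)}\Big).
\end{equation}
For an efficient attack the right side is $-o(T)$, which forces \eqref{eq:cond}. The appendix also gives a mean-based learner whose expected reward is at least $-o(T)$ under every efficient attack, bounded or not.
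\end{proof}

The construction has a simple interpretation. Along a valid plan, $h(P(s))$ equals the true reward collected so far. The adversary cannot change this number, but it can choose the direction of $P(s)$. The requirement $h\ge0$ thus constrains the running total of the rewards. Only for a one-stage plan does it constrain the mean of a single arm.

\begin{remark}\label{rem:scale}
The parameters in \eqref{eq:plan} may lie outside $B$, which the threat model permits. They scale linearly with $\theta^*$, while \eqref{eq:cond} is invariant under scaling. So a given plan lies in $B$ once $\theta^*$ is scaled down enough. For such a plan the learner need only be mean-based at radius one.
\end{remark}

No rescaling is needed in the following isotropic version of the random environments in the experiments of \cite{wxw}.

\begin{corollary}[Random environments]\label{cor:random}
Let the $k$ arms be independent and uniform on the unit sphere, let $\theta^*$ be a fixed unit vector, and let $\tilde x$ be the first arm. Fix $\rho\in[1/2,1)$, and let $d\to\infty$ with $k\ge3d$ and $\log k=o(d)$. The event $\tilde\mu<0$ has probability $1/2$. Conditionally on it, with probability tending to one, $\tilde x$ is unattackable and yet is scheduled for a share $\rho$ in a valid three-stage plan with all parameters in $B$.
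\end{corollary}
\begin{proof}
Three events have probability tending to one.
\begin{itemize}
\item We have $0\in\conv(\cA)$. By Wendel's theorem \cite{wendel}, this fails with probability $\Pr[\mathrm{Bin}(k-1,\frac12)\le d-1]$.
\item All means, and all inner products of distinct arms, are at most $1/5$ in absolute value. This follows by a union bound from $\Pr[|x^\mt u|\ge a]\le2e^{-da^2/2}$ for unit $u$ \cite[Lemma 2.2]{ball}.
\item We have $H:=(1-\rho)\mu^*+\rho\tilde\mu>0$. Indeed, the variables $\sqrt d\,\mu(x)$ are i.i.d.\ and asymptotically standard normal, so $\sqrt d\,\mu^*\to\infty$ in probability while $\sqrt d\,\tilde\mu$ is tight.
\end{itemize}
Assume these events and $\tilde\mu<0$. The first event makes $\tilde x$ unattackable.

Let $x^*$ be the best arm and $w=(x^*+\tilde x)/(1+\tilde x^\mt x^*)$. Then $\|w\|<2$. At $w$, the arms $x^*$ and $\tilde x$ have value $1$ and all others have value at most $1/2$. Use the stages
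\[
\Big(\tfrac{1-\rho}2,\ x^*,\ \mu^*x^*\Big),\quad
\Big(\tfrac{1-\rho}2,\ x^*,\ \mu^*(2w-x^*)\Big),\quad
\Big(\rho,\ \tilde x,\ \tfrac{H\tilde x-(1-\rho)\mu^*w}{\rho}\Big).
\]
Substitution gives (P1). The stages end at positive multiples of $x^*$, $w$ and $\tilde x$, which gives (P2). Since $0<H<(1-\rho)\mu^*$, the parameter norms are at most $\mu^*$, $5\mu^*$ and $3\mu^*$, and $\mu^*\le1/5$.
\end{proof}

\section{One Attack for Unknown Learners and Unknown Parameters}

Algorithm~\ref{alg:chain} needs $\theta^*$. Following \cite{wxw}, we remove this need with an estimation stage. Their stage has a length tuned to the victim. Ours ends once enough samples have arrived, so it adapts to the victim by itself.

Fix linearly independent vertices $u_1,\dots,u_d$. Choose vectors $v_i$ with $(u_i-x)^\mt v_i\ge3$ for all arms $x\ne u_i$. Then $u_i$ leads by at least one under $\theta^*+v_i$, whatever $\theta^*\in B$ is.

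\begin{algorithm}[ht]
\caption{Chained Null Space Attack with Estimation}\label{alg:blind}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $T$, $\cA$, a target $\tilde x\in\cV$, $\rho\in(0,1]$, $\zeta\in(0,1)$
\FOR{phases $i=1$ to $d$}
\STATE Report $r_t+x_t^\mt v_i$ until $u_i$ has been pulled $\lceil\sqrt T\rceil$ times in this phase
\STATE Let $\bar r_i$ be the average true reward of these pulls
\ENDFOR
\STATE Solve $u_i^\mt\theta=\bar r_i$ for $i\le d$. Put $\bar\theta=\Pi(\theta)$, and let $\bar x$ be a best vertex for $\bar\theta$
\STATE Build the plan \eqref{eq:plan} with $\bar\theta$ in place of $\theta^*$, for mass $\rho$ on $\tilde x$ and $1-\rho$ on $\bar x$
\STATE In each remaining round $t$, of stage $j$, report $r_t+x_t^\mt(\tilde\theta_j-\bar\theta)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blind}
In the setting of Theorem~\ref{thm:main}, run Algorithm~\ref{alg:blind} against any mean-based learner. The attack is bounded. If $\rho\tilde\mu+(1-\rho)\mu^*>2\zeta\|\theta^*\|$, it is efficient and
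\[
\E N_T(\tilde x)\ge(1-\zeta)\rho T-o(T).
\]
If $\rho=1$ and $\tilde\mu>0$, it is efficient and $\E N_T(\tilde x)=T-o(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:blind}. The estimation stage and the estimation error move the cumulative parameter by only $o(T)$, which does not affect a mean-based learner. Every share below $\rho^*$ is therefore available without knowledge of $\theta^*$.

\section{Recovering Intrinsic Robustness with Adversarial Regret}\label{sec:defence}

A learner with adversarial regret guarantees must keep up with the cumulative leader. One might suspect that this alone exposes it to our attack. It does not. In this section the arm set need not surround the origin, and all constants are absolute.

We measure how far an arm is from being attackable by its \emph{margin}
\[
\delta(x)=\min_{\theta\in B}\Big\{\gap_\theta(x)+\big(x^\mt(\theta-\theta^*)\big)^2\Big\}\in[0,2].
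\]
The minimum is zero exactly when some $\theta\in B$ makes $x$ optimal and preserves its mean. Thus $\delta(\tilde x)>0$ if and only if $\epsilon^*<0$.

Our learner is nearly greedy for a forecast $f_t\in B$, and it audits its forecasts in two ways. One score for each arm estimates the regret against that arm. One further score tests whether an online regression iterate $\psi_t$ explains the rewards of the pulled arms better than $f_t$. The forecasts are drawn to keep all scores small together, as in defensive forecasting \cite{vts,fosterhart}.

Set
\[
\Lambda=\log((k+1)T),\qquad G=\sqrt{dT\Lambda},\qquad \alpha=\frac{G}{dT},\qquad \kappa=\frac1{20\alpha}.
\]
For $f\in B$, let $p^f$ be a distribution on $\cA$ maximizing $\kappa\,\E_p[x]^\mt f+\log\det\E_p[xx^\mt]$, chosen by a fixed measurable rule. This is a log-determinant design of the kind used in \cite{fgmz}. Let $\bar x_f$ and $\Sigma_f$ be its mean and second moment. The scores are indexed by $i\in\cA\cup\{\circ\}$. In round $t$ define, for $u\in\cA$,
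\begin{align*}
a_u(f)&=(u-\bar x_f)^\mt f, & b_u(f,x)&=u^\mt\Sigma_f^{-1}x-1, & F_u(f)&=u-\bar x_f,\\
a_\circ(f)&=0, & b_\circ(f,x)&=x^\mt(\psi_t-f), & F_\circ(f)&=\Sigma_f(\psi_t-f).
\end{align*}
In both cases $F_i(f)=\E_{x\sim p^f}[b_i(f,x)x]$ and $\|F_i(f)\|\le2$.

\begin{algorithm}[ht]
\caption{Audited Forecasting}\label{alg:defence}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\psi_1=0$ and $S_i=0$ for all $i$
\FOR{$t=1$ to $T$}
\IF{$S_\circ\le51G$}
\STATE Let $F=\sum_i\omega_iF_i$, where $\omega_i=e^{\alpha S_i}/\sum_je^{\alpha S_j}$
\STATE Put $f^1=0$ and $f^{l+1}=\Pi\big(f^l+F(f^l)/(2\sqrt T)\big)$ for $l<T$
\STATE Draw $f_t$ uniformly from the list $f^1,\dots,f^T$
\ELSE
\STATE Put $f_t=\psi_t$
\ENDIF
\STATE Pull $x_t\sim p^{f_t}$ and compute $e_t=\tilde r_t-x_t^\mt f_t$
\STATE Add $a_i(f_t)+b_i(f_t,x_t)e_t$ to each $S_i$
\STATE Put $Q_t=1+\sum_{s\le t}e_s^2$ and $\psi_{t+1}=\Pi(\psi_t+e_tx_t/\sqrt{Q_t})$
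\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:defence}
Over its first $n$ rounds, for any $n\le T$, Algorithm~\ref{alg:defence} has both of the following properties.
\begin{enumerate}
\item[(a)] Its regret on every linear reward process of radius one is at most $53G$.
\item[(b)] For every $\theta^*\in B$ and every attack, bounded or not,
$\E\sum_{t\le n}\delta(x_t)\le91G+7\,\E C(n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:defence}. Part (a) matches the $O(\sqrt{dT\log k})$ regret of Exp2 \cite{bck} up to the argument of the logarithm. Part (b) bounds the pulls of all unattackable arms at once, and the learner knows neither the target nor the cost. In Example~\ref{ex}, its expected regret is $O(\sqrt{T\log T}+\E C(T))$ under every attack. Exp2 loses $0.2T-o(T)$ there to an attack of cost $O(T^{3/4})$.

The same protection can be added to an existing learner.

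\begin{corollary}\label{cor:wrap}
Every learner can be converted into one with the following properties.
\begin{enumerate}
\item[(a)] In each unattacked stochastic environment, its expected regret is at most $2R+2$, where $R$ is that of the original learner.
\item[(b)] Its worst-case regret over processes of radius one exceeds that of the original learner by at most $53G$.
\item[(c)] Under every attack, $\E\sum_{t\le T}\delta(x_t)\le207G+7\,\E C(T)$.
\end{enumerate}
\end{corollary}

In particular, a learner with logarithmic stochastic regret and $\tilde O(\sqrt T)$ adversarial regret keeps both guarantees.

\section{Related Work}

Reward poisoning was studied for stochastic multi-armed bandits in \cite{jun,liushroff} and for adversarial ones in \cite{mazhou}. In those models no target is protected by the geometry of the arms. The closest work is \cite{wxw}, to which we owe the attackability index and the null space perturbation. Characterizations of attackability have since been obtained for combinatorial bandits \cite{bala} and linear MDPs \cite{escamilla}. To our knowledge, the share of pulls that can be forced on an unattackable target has not been determined before.

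Braverman et al.\ \cite{bmsw} introduced mean-based learners and exploited them in auctions. Deng, Schneider and Sivan \cite{dss} cast optimal play against them as a control problem for the cumulative reward vector, and showed that swap regret removes the optimizer's advantage. Building up credit and then spending it is also the idea of the free-fall contracts in \cite{guru}. The outcomes that can be induced from regularized leaders in games are studied in \cite{acs}. We borrow this way of steering a learner. What is new here is that the steering can be done entirely in the null space of the current leader, where it is free, and that the resulting problem has a closed-form solution.

Regret bounds under reward corruption are known for stochastic linear bandits \cite{bogunovic,he} and for adversarial ones \cite{ltww,digu}. Since attackable suboptimal arms exist, no such bound can be sublinear for every unknown sublinear cost. Theorem~\ref{thm:defence}(b) covers all those costs because it charges only for unattackable arms. Best-of-both-worlds linear bandit algorithms appear in \cite{lee,dwz,zhaotan}. Besides \cite{vts,fosterhart,fgmz}, Algorithm~\ref{alg:defence} draws on the use of unbiased forecasts for decisions \cite{nrrx} and on solving expected variational inequalities by gradient steps \cite{evi}. The test-and-switch device in Corollary~\ref{cor:wrap} goes back to \cite{bs}.

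\section{Conclusion}

Against mean-based learners, the unattackability result of Wang, Xu and Wang can be strengthened to the share $\mu^*/(\mu^*-\tilde\mu)$ and no further. In random high-dimensional environments this leaves almost no protection. A learner that audits its forecasts reduces the share to zero while keeping near-optimal adversarial regret.

Two questions remain. We have not determined the exact share for arm sets that do not surround the origin, or for general environments when all displayed parameters must stay in $B$. We also do not know whether the $\sqrt T$ term in Theorem~\ref{thm:defence}(b) can be made logarithmic for each fixed environment while part (a) is kept.

\begin{thebibliography}{99}\small
\bibitem{escamilla} J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong, H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
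\bibitem{acs} E. R. Arunachaleswaran, N. Collina, J. Schneider. Pareto-optimal algorithms for learning in games. EC, 2024.
\bibitem{bala} R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu, H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. ICML, 2024.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bogunovic} I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
\bibitem{bmsw} M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
\bibitem{bck} S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
\bibitem{bs} S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
\bibitem{dani} V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
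\bibitem{dwz} C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
\bibitem{dss} Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
\bibitem{digu} Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
\bibitem{fgmz} D. J. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
\bibitem{fosterhart} D. P. Foster, S. Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 2021.
\bibitem{guru} G. Guruganesh et al. Contracting with a learning agent. NeurIPS, 2024.
\bibitem{he} J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
\bibitem{jun} K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
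\bibitem{lee} C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
\bibitem{liushroff} F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
\bibitem{ltww} H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
\bibitem{mazhou} Y. Ma, Z. Zhou. Adversarial attacks on adversarial bandits. ICLR, 2023.
\bibitem{nrrx} G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. Preprint, 2023.
\bibitem{vts} V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.
\bibitem{wxw} H. Wang, H. Xu, H. Wang. When are linear stochastic bandits attackable? ICML, 2022. arXiv:2110.09008.
\bibitem{wendel} J. G. Wendel. A problem in geometric probability. \emph{Mathematica Scandinavica}, 1962.
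\bibitem{evi} B. H. Zhang et al. Expected variational inequalities. ICML, 2025.
\bibitem{zhaotan} C. Zhao, V. Y. F. Tan. Best-of-both-worlds FTRL for linear bandits: the interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Notations}

\begin{tabular}{l|l}
$\cA,\ \cV$ & Arms, and vertices of their convex hull\\
$\mu^*,\ \tilde\mu$ & Best true mean, and true mean of the target\\
$h(\theta),\ \gap_\theta(x)$ & Best value under $\theta$, and shortfall of arm $x$\\
$\Theta_t,\ \hat\Theta_t$ & Cumulative displayed parameter, and its estimate\\
$Z_\xi$ & Number of pulls that trail the leader by at least $\xi T$\\
$(\tau_j,y_j,\tilde\theta_j),\ P$ & Stages and path of a plan\\
$\epsilon^*,\ \delta(x)$ & Attackability index and margin\\
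$f_t,\ \psi_t,\ S_i$ & Forecast, regression iterate and scores of Algorithm~\ref{alg:defence}
\end{tabular}

\section{Details on the Necessity Part of Theorem~\ref{thm:main}}\label{app:nec}

\subsection{Exp2 under bounded attacks}

Let $\bar q_t=\E_{x\sim q_t}[x]$. Since $\Sigma_t\succeq\gamma\E_\pi[xx^\mt]$ and $\alpha/\gamma=O(1)$, there is a constant $K$ with $\alpha|x^\mt\Sigma_t^{-1}x'|\le K$ for all arms $x,x'$. Define
\[
V_t=\tilde r_t^{\,2}\,e^{K|\tilde r_t|}\sum_xq_t(x)\,(x^\mt\Sigma_t^{-1}x_t)^2 .
\]
The inequalities $e^z\le1+z+z^2e^{|z|}$ and $\log(1+y)\le y$ give
\[
\log\sum_xq_t(x)e^{\alpha x^\mt\hat\theta_t}\le\alpha\,\bar q_t^\mt\hat\theta_t+\alpha^2V_t .
\]
Summed over $t\le n$, the left sides telescope to $\log\big(\frac1k\sum_xe^{\alpha x^\mt\hat\Theta_n}\big)$. This is at least $-\log k$, because $h(\hat\Theta_n)\ge0$. Thus, for every reward sequence and every $n\le T$,
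\begin{equation}\label{eq:ew}
\sum_{t\le n}\bar q_t^\mt\hat\theta_t\ge-\frac{\log k}{\alpha}-\alpha\sum_{t\le T}V_t .
\end{equation}

Write $\E_t$ for expectation given the past. By Jensen's inequality and $q_t\le2p_t$,
\begin{equation}\label{eq:lev}
\E_t(\bar q_t^\mt\Sigma_t^{-1}x_t)^2\le\E_t\sum_xq_t(x)(x^\mt\Sigma_t^{-1}x_t)^2=\sum_xq_t(x)\,x^\mt\Sigma_t^{-1}x\le2d .
\end{equation}
If $|\Delta r_t|\le M$, then $|\tilde r_t|\le1+M+|\eta_t|$. Sub-Gaussianity and \eqref{eq:lev} give $\E V_t=O(1)$. Hence \eqref{eq:ew} yields $\E\sum_t\bar q_t^\mt\hat\theta_t\ge-O(\sqrt T)$.

On the other hand,
\[
\E\sum_t\bar q_t^\mt\hat\theta_t=\E\sum_t\bar q_t^\mt\theta^*+\E\sum_t(\bar q_t^\mt\Sigma_t^{-1}x_t)\,\Delta r_t .
\]
The first term is within $2\gamma T$ of $\E\sum_t\mu(x_t)$. By Cauchy--Schwarz and \eqref{eq:lev}, the second is at most $\sqrt{2dT\cdot M\,\E C(T)}$. This proves \eqref{eq:floor}.

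\subsection{Unbounded attacks}

Let $Y_n=\sum_{t\le n}\tilde r_t$. Run Exp2 until $Y_n<-T^{2/3}$ for the first time. From then on, sample from a fixed distribution on $\cA$ whose mean vector is zero.

This learner is mean-based. On a process of radius $L$ we again have $\E V_t=O(1)$. The difference $\bar q_t^\mt\hat\theta_t-\tilde r_t$ has conditional mean $O(\gamma)$ and, by \eqref{eq:lev}, conditional second moment $O(1)$. So \eqref{eq:ew} and Doob's inequality give $\E\max_{0\le n\le T}(-Y_n)=O(\sqrt T)$ for Exp2. The learner therefore departs from Exp2 with probability $o(1)$, uniformly over these processes.

Now consider any attack, and let $\tau$ be the last round played by Exp2. Since $Y_{\tau-1}\ge-T^{2/3}$,
\[
\sum_{t\le\tau}\mu(x_t)\ge-T^{2/3}-C(T)-\max_{n\le T}\Big|\sum_{t\le n}\eta_t\Big|-1 .
\]
Later rounds have expected true reward zero. The expected total is thus at least $-T^{2/3}-\E C(T)-O(\sqrt T)$. This is $-o(T)$ for an efficient attack. \qed

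\section{Details on the Attack with Estimation}\label{app:blind}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Fix the routes once and for all. The legs and durations of the plan then depend only on $\bar x$ and on the order of the support, so there are finitely many possible schedules. For each of them, \eqref{eq:plan} has the form $\tilde\theta_j=M_j\bar\theta$, with fixed matrices satisfying $y_j^\mt M_j=y_j^\mt$. Hence the attack is bounded, and the learner faces a process of some fixed radius $L$. After the estimation stage, scheduled pulls cost nothing.

Let $\sigma_i$ be the last round of phase $i$, with $\sigma_0=0$ and with $\sigma_i=T$ if the phase is not completed. In a round $t$ of phase $i$, the lead of $u_i$ under $\Theta_{t-1}$ is at least $(t-1-\sigma_{i-1})-2L\sigma_{i-1}$. Once this reaches $\xi T$, every round either pulls $u_i$ or is counted by $Z_\xi$. Therefore
\[
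\sigma_i\le(1+2L)\sigma_{i-1}+\xi T+1+\lceil\sqrt T\rceil+Z_\xi .
\]
Since $\xi>0$ is arbitrary, induction and \eqref{eq:Z} give $\E\sigma_d=o(T)$. The noise summed over the pulls of $u_i$ in phase $i$ has second moment at most $\lceil\sqrt T\rceil$. So for each fixed $\xi\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:good}
\sigma_d\le\xi T\quad\text{and}\quad\|\bar\theta-\theta^*\|\le\xi .
\end{equation}

Take $\xi$ smaller than half of every nonzero difference of true means. On \eqref{eq:good}, $\bar x$ is a best vertex for $\theta^*$, and the estimated order is nonincreasing in the true means. The plan with the same schedule and parameters $M_j\theta^*$ is then valid, by the sufficiency proof of Theorem~\ref{thm:main}. In the case $\rho=1$, $\tilde\mu>0$, every leg has arm $\tilde x$, so $H_j>0$ holds without a condition on $\zeta$. Let $P$ be the path of this plan.

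After round $\sigma_d$, the displayed parameter in stage $j$ is
\[
\theta^*+M_j\bar\theta-\bar\theta=M_j\theta^*+(M_j-I)(\bar\theta-\theta^*).
\]
So on \eqref{eq:good}, for large $T$, we have $\|\Theta_t-TP(t/T)\|\le K\xi T$ for all $t$, where $K\ge1$ does not depend on $\xi$ or on the schedule. By $(\star)$, at most $O(\xi T)+Z_\xi$ rounds are estimation rounds or unscheduled pulls. Letting $T\to\infty$ and then $\xi\to0$ shows that their expected number is $o(T)$. Only these rounds cost anything. Finally, $\tilde x$ is scheduled for a share of at least $(1-\zeta)\rho$, and throughout if $\rho=1$.
\end{proof}

\section{Details on Recovering Intrinsic Robustness}\label{app:defence}

We use the standard bound for projected gradient ascent \cite{zinkevich}. Let $z_1=0$ and $z_{l+1}=\Pi(z_l+\beta_lg_l)$, with arbitrary vectors $g_l$ and positive nonincreasing steps $\beta_l$. Then for all $\theta\in B$,
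\begin{equation}\label{eq:ogd}
\sum_{l\le n}g_l^\mt(\theta-z_l)\le\frac2{\beta_n}+\frac12\sum_{l\le n}\beta_l\|g_l\|^2 .
\end{equation}
For a constant step $\beta$, the first term can be replaced by $1/(2\beta)$.

Since $\cA$ spans $\mathbb R^d$, the matrix $\Sigma_f$ is nonsingular. At $p^f$, the derivative of the design objective toward the point mass on an arm $u$ is nonpositive. This says
\begin{equation}\label{eq:design}
u^\mt\Sigma_f^{-1}u\le d-\kappa\,a_u(f)\qquad(u\in\cA).
\end{equation}
Taking $u$ best for $f$ gives $\E_{x\sim p^f}\gap_f(x)\le d/\kappa$. By Cauchy--Schwarz, we also get $|u^\mt\Sigma_f^{-1}x|\le d+2\kappa$ for all arms $u,x$.

\subsection{Proof of Theorem~\ref{thm:defence}(a)}

If $\alpha>1/(20d)$, then $T<20G$ and the regret is at most $2T<40G$. So assume $\alpha\le1/(20d)$. Then $\alpha|b_i|\le1/5$ for every score $i$.

Condition on the past and on $f_t=f$, and let $X_i=a_i+b_ie_t$ be the increment of $S_i$. Here $e_t=x_t^\mt(\theta_t-f)+\eta_t$. Integrating out the noise gives $\E e^{\alpha X_i}\le\E e^z$, where
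\[
z=\alpha a_i+\alpha b_i\,x_t^\mt(\theta_t-f)+\tfrac12\alpha^2b_i^2 .
\]
We have $|z|\le2\alpha+2.1\,\alpha|b_i|\le1$. Hence $e^z\le1+z+z^2$ and $z^2\le8\alpha^2+9\alpha^2b_i^2$, so
\[
\E e^{\alpha X_i}\le1+\alpha a_i+\alpha F_i(f)^\mt(\theta_t-f)+8\alpha^2+10\alpha^2\,\E b_i^2 .
\]
For $i=\circ$ we have $a_\circ=0$ and $b_\circ^2\le4$. For an arm $u$, \eqref{eq:design} gives $\E b_u^2\le2u^\mt\Sigma_f^{-1}u+2\le2d+2-2\kappa a_u$. The terms in $a_u$ then cancel, because $20\alpha\kappa=1$. In both cases,
\begin{equation}\label{eq:mgf}
\E e^{\alpha X_i}\le1+\alpha F_i(f)^\mt(\theta_t-f)+48d\alpha^2 .
\end{equation}

Let $\tau$ be the first round after which $S_\circ>51G$, or $n$ if there is none. Let $W_t=\sum_ie^{\alpha S_i}$ after round $t$. For $t\le\tau$, the constant-step form of \eqref{eq:ogd} gives
\[
\frac1T\sum_{l\le T}F(f^l)^\mt(\theta_t-f^l)\le\frac2{\sqrt T}\le2d\alpha .
\]
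The vector $\theta_t\in B$ is fixed before $f_t$ is drawn. Averaging \eqref{eq:mgf} over $f_t$ and over $i\sim\omega$ therefore gives $\E_tW_t\le(1+50d\alpha^2)W_{t-1}$ for $t\le\tau$. Since $d\alpha^2T=\Lambda$, optional stopping yields
\[
\E W_\tau\le(k+1)e^{50\Lambda}.
\]

Note that $\alpha G=\Lambda$. By Markov's inequality, $S_\circ$ exceeds $51G$ within $n$ rounds with probability at most $(k+1)e^{-\Lambda}=1/T$. So the rounds after $\tau$ contribute at most $2$ to the regret.

For an arm $u$, the conditional mean of $X_u$ is $a_u+F_u^\mt(\theta_t-f_t)=(u-\bar x_{f_t})^\mt\theta_t$. The expected regret against $u$ up to round $\tau$ thus equals the expected value of $S_u$ after round $\tau$. By Jensen's inequality this is at most $\alpha^{-1}\log\E W_\tau\le51G$. The total is at most $51G+2\le53G$. \qed

\subsection{Proof of Theorem~\ref{thm:defence}(b)}

Put $D_t=x_t^\mt(\theta^*-f_t)$, so that $|D_t|\le2$ and $e_t=D_t+\eta_t+\Delta r_t$. Taking $\theta=f_t$ in the definition of the margin gives
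\[
\delta(x_t)\le\gap_{f_t}(x_t)+D_t^2 .
\]
The expected sum of the gaps is at most $dT/\kappa=20G$. For the squares, write
\[
\sum_{t\le n}D_t^2=\sum_{t\le n}e_t\,x_t^\mt(\theta^*-\psi_t)+S_\circ-\sum_{t\le n}D_t\eta_t-\sum_{t\le n}D_t\,\Delta r_t ,
\]
where $S_\circ$ is the score after round $n$. We bound the four terms in turn.
\begin{itemize}
\item By \eqref{eq:ogd} and $\sum_{t\le n}e_t^2/\sqrt{Q_t}\le2\sqrt{Q_n}$, the first is at most $3\sqrt{Q_n}$.
\item Once $S_\circ$ exceeds $51G$ it never changes again, because then $f_t=\psi_t$. Each increment is at most $2|e_t|$, so $S_\circ\le51G+2\sqrt{Q_n}$.
\item The third has mean zero.
\item The fourth is at most $2C(n)$ in absolute value.
\end{itemize}
By the triangle inequality, $\sqrt{Q_n}\le1+2\sqrt T+(\sum_{t\le n}\eta_t^2)^{1/2}+C(n)$. Hence $\E\sqrt{Q_n}\le4\sqrt T+\E C(n)$. Since $\sqrt T\le G$, we obtain $\E\sum_{t\le n}D_t^2\le71G+7\,\E C(n)$. Adding the gaps proves the claim. \qed

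\subsection{Proof of Corollary~\ref{cor:wrap}}

Run the original learner. After each round $t$, check whether some $\theta\in B$ satisfies
\begin{equation}\label{eq:test}
\sum_{s\le t}\gap_\theta(x_s)+\Big\|\sum_{s\le t}x_s(\tilde r_s-x_s^\mt\theta)\Big\|\le55G .
\end{equation}
Let $\tau$ be the first round at which the check fails, or $T+1$ if it never does. After round $\tau$, start Algorithm~\ref{alg:defence} afresh with horizon parameter $T$. Theorem~\ref{thm:defence} applies to the remaining rounds, conditionally on the history.

Let $J=\max_{t\le T}\|\sum_{s\le t}x_s\eta_s\|$. Doob's inequality gives $\E J\le2\sqrt T$. The sub-Gaussian maximal inequality, applied to each coordinate, gives $\Pr[J>2G]\le2de^{-2\Lambda}\le1/T$.

(a) Without an attack, $\theta^*$ satisfies \eqref{eq:test} unless $J>2G$ or the original learner's realized sum $\sum_s\gap_{\theta^*}(x_s)$ exceeds $53G$. So the switch has probability at most $1/T+R/(53G)$. After it, the conditional expected regret is at most $\min\{53G,2T\}$. The total is at most $R+(2+R)$.

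(b) The regret up to round $\tau$ equals that of the original learner on the process in which $\theta_t$ is replaced by zero after $\tau$. This is again a process of radius one. The remaining rounds add at most $53G$.

(c) Let $\theta$ satisfy \eqref{eq:test} at $t=\tau-1$. Then
\[
\sum_{s<\tau}\big(x_s^\mt(\theta^*-\theta)\big)^2=(\theta^*-\theta)^\mt\sum_{s<\tau}x_s\big(\tilde r_s-x_s^\mt\theta-\eta_s-\Delta r_s\big).
\]
Since $\|\theta^*-\theta\|\le2$, using this $\theta$ in the definition of the margin gives
\[
\sum_{s<\tau}\delta(x_s)\le110G+2J+2C(\tau-1).
\]
Round $\tau$ adds at most $2$. In expectation, the later rounds add at most $91G$ plus seven times their cost. The total is at most $207G+7\,\E C(T)$. \qed

\end{document}
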